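\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\TV}{d_{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The critical Hierarchical Feature Model is an order-optimal fixed representation for universal approximation at constant error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie and Marsili proposed generative networks in which the distribution of $n$ binary hidden units is set in advance, and only one logistic layer, feeding $m$ visible units, is learned. Their hidden distribution is the Hierarchical Feature Model (HFM). We ask how much any other choice could gain, when the task is to approximate every distribution on $\{0,1\}^m$ to a fixed error, the weights are unrestricted and $m$ is large.

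The gain is at most a constant factor in $n$. With the HFM at its critical point, $O(2^m/(m\log m))$ hidden units bring the Kullback-Leibler divergence from any target below any fixed $\varepsilon>0$. With $o(2^m/(m\log m))$ hidden units, every fixed representation leaves some target at total variation distance $1-o(1)$.

A network of the optimal order has only $O(2^m/\log m)$ parameters, fewer than the dimension of the space of targets. As a consequence, its weights cannot be chosen as a continuous function of the target while keeping all total variation errors below $1/2$.
\end{abstract}

\begin{quote}
``It is futile to do with more what can be done with fewer''\\
\rightline{(William of Ockham)}
\end{quote}

A machine that commits to an internal representation before seeing any data must make that one representation serve every dataset. Xie and Marsili~\cite{XM} take this as a model of understanding. They obtain their representation, the {\em Hierarchical Feature Model} (HFM), from principles of maximal relevance and maximal ignorance, and their experiments favour a coupling close to its critical value. The HFM has since been related to the fixed points of a renormalisation group for representations~\cite{RG}. Neither derivation takes into account what the layer below the representation is able to compute. Some other fixed distribution, designed for a logistic layer, might therefore need far fewer hidden units.

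We show that this does not happen for universal approximation at fixed error. For $m$ visible units the smallest possible width is of order $2^m/(m\log m)$, and the critical HFM attains this order.

Earlier bounds concern representations that are learned. Restricted Boltzmann Machines (RBMs) approximate all distributions arbitrarily well with $2^{m-1}-1$ hidden units~\cite{MA}, a number that Mont\'ufar and Rauh~\cite{MR} reduced to $O(2^m\log m/m)$. Ref.~\cite{MRA} bounds the error of smaller RBMs, and Ref.~\cite{Smirnov} obtains exact representations with deep networks. The closest work is that of Mont\'ufar~\cite{Mont}, who shows that a logistic layer driven by $2^{m-1}-1$ independent hidden units with adjustable biases is a universal approximator. He uses rapidly growing weights, so that the last active hidden unit dictates the output. Applied to the critical HFM, this device generates one point per feature and gives a width of order $2^m$. We improve this by a factor $m\log m$. The result lies below the parameter counting bound, of order $2^m/m$, that applies when arbitrarily small errors are required at a given width~\cite{Mont,MR}.

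The lower bound is a short consequence of Haussler's packing theorem~\cite{Haussler}. The main contribution is the matching construction, in which a feature generates of order $m\log m$ distinct points, each correctly distributed, whatever the target. It borrows two general ideas besides the growing weights. Sharing one precomputed object among many units goes back to Lupanov's circuit synthesis~\cite{Lupanov}. Finding configurations in a dense set by drawing conditionally independent copies, while keeping track of the entropy, comes from work on graph homomorphism inequalities~\cite{KR,Szegedy}.

Section~\ref{sec:model} states the results and proves the lower bound. Section~\ref{sec:build} builds the network, with two lemmas deferred to the Appendices. The concluding Section discusses continuity and the limits of the results.

\section{Networks with a fixed representation}
\label{sec:model}

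A {\em representation} is a distribution $p(\bs)$ on $\{0,1\}^n$. Together with parameters $\theta=(a_j,w_{i,j})\in\mathbb{R}^{(n+1)m}$, it defines a distribution on $\bx\in\{0,1\}^m$,
\begin{equation}
p_\theta(\bx)=\sum_{\bs}p(\bs)\prod_{j=1}^m\frac{e^{h_j(\bs)x_j}}{1+e^{h_j(\bs)}},\qquad h_j(\bs)=a_j+\sum_{i=1}^n s_iw_{i,j}.
\end{equation}
We call $n$ the width, $h_j$ the field on unit $j$, and the $i^{\rm th}$ row of the weight matrix the $i^{\rm th}$ feature. Logarithms are natural unless a base is shown. We write $U_A$ for the uniform distribution on a set $A$, $U$ for the uniform distribution on a whole cube, and $\TV(\pi,q)=\frac12\sum_{\bx}|\pi(\bx)-q(\bx)|$.

\subsection{The HFM at its critical point}

The {\em level} of $\bs$ is $m_{\bs}=\max\{i:s_i=1\}$, with $m_{\mathbf 0}=0$. The HFM~\cite{XM} is the representation $p(\bs)\propto e^{-g\max\{m_{\bs}-1,0\}}$, and it is critical at $g_c=\log2$. There are $2^{k-1}$ states of level $k\ge1$, so at $g_c$ the model has a simple description. The level is uniform on $\{0,\ldots,n\}$. Given that it equals $k\ge1$, we have $s_k=1$ and $s_i=0$ for $i>k$, while $s_1,\ldots,s_{k-1}$ are independent fair bits.

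\subsection{The optimal width}

Let
\begin{equation}
n_*=\frac{2^m}{m\log m}.
\end{equation}

\begin{theorem}
\label{thm:upper}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all sufficiently large $m$. If $p(\bs)$ is the critical HFM on $n\ge C_\varepsilon n_*$ units, then for every distribution $\pi$ on $\{0,1\}^m$ there are parameters $\theta$ with $\KL(\pi\|p_\theta)\le\varepsilon$.
\end{theorem}

In other words, the marginal log-likelihood per sample can be brought within $\varepsilon$ of the largest value that any model can reach.\footnote{Moving $g$ away from $g_c$ changes each $\log p(\bs)$ by at most $n|g-g_c|$, so the bound degrades by at most this amount.} The converse holds even if the representation may be picked from a very long list after the target is known.

\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $m$ and all $1\le n\le c_\varepsilon n_*$. Given any list of at most $\exp(c_\varepsilon2^m)$ representations on $n$ units, there is a set $A\subset\{0,1\}^m$ such that $\TV(U_A,p_\theta)\ge1-\varepsilon$ for every representation in the list and every $\theta$.
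\end{theorem}

Since $\TV^2\le1-e^{-\KL}$~\cite{BH}, the two theorems can be read in either measure of error. Fix any positive tolerance for $\KL$, or any tolerance in $(0,1)$ for $\TV$. Then the least width at which all targets are approximated is $\Theta(n_*)$, both for the critical HFM and for the best fixed representation.

\subsection{No fixed representation does better}

We prove Theorem~\ref{thm:lower}. Put $\eta=\varepsilon/3$ and fix a representation. A sample of $p_\theta$ is obtained by setting $x_j=1$ when $h_j(\bs)>\zeta_j$, where the $\zeta_j$ are independent logistic variables. So $x_j$ is the indicator of a halfspace in the variables $(\bs,\zeta_j)\in\mathbb{R}^{n+1}$, whose law does not depend on $\theta$.

Haussler~\cite{Haussler} proved that, in a class of sets of VC dimension $V$ and under any probability measure, a family whose pairwise symmetric differences have measure at least $\delta$ has at most $e(V+1)(2e/\delta)^V$ members. Here $V\le n+2$. Take a maximal such family with $\delta=\eta/m$, and replace each of the $m$ halfspaces by the nearest member. The sample changes with probability at most $\eta$. Hence there are $\exp(O_\eta(nm\log m))$ distributions $q$ such that every $p_\theta$ is within $\eta$ of one of them.

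Now let $A$ be a uniformly random set of $K=\lfloor\eta2^m\rfloor$ points. For a fixed $q$,
\[
1-\TV(U_A,q)=\sum_{\bx\in A}\min\{q(\bx),1/K\}
\]
is a sum of $K$ terms in $[0,1/K]$, sampled without replacement, and its mean is at most $\eta$. By Hoeffding's inequality~\cite{Hoeffding}, it exceeds $2\eta$ with probability at most $e^{-2\eta^2K}$. The whole list gives rise to $\exp(O_\eta(c_\varepsilon2^m))$ distributions $q$. If $c_\varepsilon$ is small enough, some $U_A$ is therefore at distance at least $1-2\eta$ from all of them, and at distance at least $1-3\eta$ from every $p_\theta$.\qed

\section{Building the network}
\label{sec:build}

This Section proves Theorem~\ref{thm:upper}. We may assume that $m=2M$ is even, because a dummy visible unit can be added and later deleted without increasing $\KL$. We write $\bx=(\by,\bz)$ with $\by,\bz\in\{0,1\}^M$. The letter $C$ denotes absolute constants, which may differ from line to line.

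The main task is to generate points of a prescribed set $A$. A feature will generate a product of a set of $\by$'s and a set of $\bz$'s, using the fair bits below it as addresses into the two sets. The set of $\bz$'s is shared by many features, while the set of $\by$'s changes from one feature to the next. We need sets that can be found for every $A$ that is not too sparse, and that can be addressed with a single threshold per visible unit.

\subsection{Stacking features}
\label{sec:stack}

Set $a_j=0$ and divide the rows of a weight matrix into consecutive groups. If the level of $\bs$ lies in a given group, later groups contribute nothing to $h_j(\bs)$. The contribution of the group itself takes finitely many values. We may therefore multiply the groups, in order, by positive factors so large that this contribution, whenever it is non-zero, exceeds that of all earlier groups by any desired amount. We call this operation {\em stacking}. With groups of one row it is the device of Ref.~\cite{Mont}.

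A {\em module} is a matrix $W$ with $m$ columns and
\[
R=\lceil e^{\log^2m}\rceil
\]
rows. A random {\em state} of the module is a vector $\bs\in\{0,1\}^R$ with a uniform level in $\{1,\ldots,R\}$ and fair bits below the level. The state {\em outputs} $\bx$ if $(2x_j-1)\sum_is_iW_{i,j}>0$ for all $j$. Let $q_W(\bx)$ be the probability of this event.

\begin{proposition}
\label{prop:module}
Let $m$ be even and larger than an absolute constant. Suppose that $A\subset\{0,1\}^m$ and $\eta$ satisfy
\begin{equation}
\label{eq:range}
\Delta:=1+\log\frac{2^m}{|A|}\le2\log^2m,\qquad (\log m)^{-5}\le\eta\le\frac1{10}.
\end{equation}
Then there are a random module $W$ and a random function $f$ on $\{0,1\}^m$, with $0\le f\le q_W$, such that
\begin{equation}
\label{eq:module}
\E f\le U_A,\qquad \E\sum_{\bx}f(\bx)\ge1-C\eta,\qquad \max_{\bx}f(\bx)\le\frac{C\Delta}{\eta^5R\,m\log m}.
\end{equation}
\end{proposition}

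The last bound holds for every realisation. For constant $\Delta$ and $\eta$, it says that the $R$ features spread their mass over at least of order $R\,m\log m$ points. The next three subsections prove the Proposition, with the following parameters. Put
\[
d=\left\lfloor\frac{\log m}{10}\right\rfloor,\qquad N=\left\lceil\frac{2^d}{\eta d}\right\rceil,
\]
and choose powers of two $L$, $B$ and $G$, in this order, such that
\begin{equation}
\label{eq:param}
\frac{m^{1/4}}2<L\le m^{1/4},\qquad
\frac{\log_2m}{\eta}\le B<\frac{2\log_2m}{\eta},\qquad
\frac\eta4\sqrt{\frac M\Delta}<\ell:=2NGBL\le\frac\eta2\sqrt{\frac M\Delta}.
\end{equation}
Uniformly under Eq.~(\ref{eq:range}), we have $2NBL\le m^{1/3}$ and $\ell=m^{1/2-o(1)}$ for large $m$. So $G$ exists and $G\ge d$. Also $d\le\log L$.

\subsection{Chains inside a set}

A {\em chain} is a sequence $Y=(\by_0,\ldots,\by_\ell)$ in $\{0,1\}^M$ along which each coordinate flips at most once. Step $t$ is the passage from $\by_{t-1}$ to $\by_t$. {\em Segment} $\beta=0,1,\ldots$ consists of the steps $\beta L+1,\ldots,(\beta+1)L$. The {\em skeleton} of the chain is $\bar Y=(\by_0,\by_L,\by_{2L},\ldots,\by_\ell)$. Chains with the same skeleton start at the same point and flip the same coordinates in the same segments. They can differ in the timing of the flips within a segment.

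In a family of chains $Y^1,Y^2,\ldots$, a {\em node} is a pair $(c,t)$, and it carries the point $\by^c_t$. A node is {\em repeated} if another node of the family carries the same point.

\begin{lemma}
\label{lem:chains}
For every $1\le T\le R$ there are two jointly random families of chains, $Y^1,\ldots,Y^{Td}$ and $Z^1,\ldots,Z^d$, with the following properties.
\begin{enumerate}
\item[(a)] Within each family, all chains have the same skeleton.
\item[(b)] For all $c,c',t,t'$, the point $(\by^c_t,\bz^{c'}_{t'})$ has law $U_A$.
\item[(c)] The expected number of repeated nodes on each chain is at most $61\eta^2\ell$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:chains}. Its idea is an entropy balance. Forcing a chain to be compatible with $d$ chains of the other family costs at most $d(\ell+1)^2\Delta\le d\eta^2M$ nats. The timing of its flips supplies of order $M\log L$ nats. So $d$ can be of order $\log m$, and this is the origin of the logarithm in $n_*$.

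\subsection{Reading many chains with one threshold}

A coordinate of a single chain is a threshold function of time. We need one threshold function that reproduces a coordinate of $d$ chains at once, with $d$ unrelated flip times in the same segment.

\begin{lemma}
\label{lem:read}
Let $G'\ge d$ be a power of two and let $2^b=2^dG'L$. There are a set of {\em valid addresses}, which contains at least a fraction $1-\eta$ of $\{0,1\}^b$, and an injective map
\[
\bs\mapsto(c(\bs),\tau(\bs))\in\{1,\ldots,d\}\times\{0,\ldots,2NG'L-1\}
\]
on this set, with the following property. For any steps $\tau_1,\ldots,\tau_d$ in a common segment, there are $\gamma_1,\ldots,\gamma_b>0$ and $\kappa\in\mathbb{R}$ such that, for every valid address,
\begin{equation}
\label{eq:read}
\sum_i\gamma_is_i-\kappa\quad\hbox{is positive if $\tau(\bs)<\tau_{c(\bs)}$, and negative otherwise.}
\end{equation}
\end{lemma}

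The proof is in Appendix~\ref{app:read}. Eq.~(\ref{eq:read}) tells whether a coordinate is still unflipped at the addressed node. The positivity of the $\gamma_i$ will allow $B$ features to share the same address bits.

\subsection{Assembling a module}

We use Lemma~\ref{lem:read} twice: with $G'=G$ for $\by$, which takes $b$ address bits, and with $G'=GB$ for $\bz$, which takes $b'$ address bits. Then $2^{b'}=B2^b=2^d\ell/(2N)$, so that
\begin{equation}
\label{eq:bits}
\frac{\eta d\ell}{4}\le2^{b'}\le m.
\end{equation}
Put $n_0=m\,[(b'+1)!]^2$, which is $e^{O(\log m\log\log m)}$. The module begins with a {\em header} of $b'$ address rows and $n_0$ bias rows. It continues with
\[
T=\left\lfloor\frac{R-b'-n_0}{b+B}\right\rfloor
\]
{\em blocks}, each made of $b$ address rows followed by $B$ output rows. Any remaining rows are zero. The header has zero weights on $\by$ and the blocks have zero weights on $\bz$. Draw the chains of Lemma~\ref{lem:chains}, and allot $d$ of the chains $Y^c$ to each block.

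\begin{description}
\item[The header] By Lemma~\ref{lem:read}, each coordinate of $\bz^{c(\bs)}_{\tau(\bs)}$ is given on valid addresses by the sign of an affine function $\sum_i\gamma_is_i-\kappa$. Here the $\gamma_i$ may have either sign, and they vanish if the coordinate never flips. We normalise this function in the classical way~\cite{Muroga}. Perturb $\kappa$ so that no point of $\{0,1\}^{b'}$ gives zero. The pairs $(\gamma,\kappa)$ that give the same signs on the whole cube, with all absolute values at least $1$, form a non-empty polyhedron that contains no line. Take a vertex of it. By Cramer's rule, $|\kappa|\le(b'+1)!$.

In the column of this coordinate, put $\gamma_i$ on the address rows and $-2\kappa/n_0$ on every bias row. Say that the bias bits are {\em balanced} if their sum $S$ satisfies $|2S/n_0-1|<1/(b'+1)!$. By Chebyshev's inequality, fair bits fail to be balanced with probability at most $1/m$. Balanced bits contribute $-\kappa$ up to an error smaller than $1$, in all columns at once. With a valid address $\bs$, the signs of the fields on $\bz$ then give $\bz^{c(\bs)}_{\tau(\bs)}$.

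\item[A block] Number the chains of the block $1,\ldots,d$ and its output rows $0,\ldots,B-1$. Row $k$ will read the times from $k\ell/B$ to $(k+1)\ell/B-1$, where $\ell/B=2NGL$.

Consider a coordinate $j$ of $\by$. Let $\sigma_j=1$ if it starts at $1$ and $\sigma_j=-1$ otherwise. If it never flips, give it weight $\sigma_j$ on all rows of the block. Otherwise its $d$ flip times lie in one segment, contained in $(k_j\ell/B,(k_j+1)\ell/B]$ for some $k_j$. Subtract $k_j\ell/B$ from these times and take $\gamma,\kappa$ from Lemma~\ref{lem:read}. The weights in column $j$ are $\sigma_j$ times the following numbers:
\[
\begin{array}{c|c|c|c}
\hbox{address row }i&\hbox{output row }k<k_j&\hbox{output row }k_j&\hbox{output row }k>k_j\\ \hline
\gamma_i&0&-\kappa&-\left(1+|\kappa|+\sum_i\gamma_i\right)
\end{array}
\]
Suppose that the level is at output row $k$, and that the address $\bs$ of the block is valid and non-zero. If $k<k_j$, the contribution of the block to the field has sign $\sigma_j$, because all $\gamma_i$ are positive. If $k=k_j$, it equals $\sigma_j(\sum_i\gamma_is_i-\kappa)$. If $k>k_j$, it has sign $-\sigma_j$, whatever the bits on the earlier output rows. In all three cases the sign gives coordinate $j$ of
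\[
\by^{c(\bs)}_{k\ell/B+\tau(\bs)}.
\]
We stack the blocks, so that earlier blocks do not alter these signs.
\end{description}

Call a state of the module {\em regular} if its level is an output row, the address of that block is valid and non-zero, the address of the header is valid, and the bias bits are balanced. Since $b\le\log_2m\le\eta B$, a state fails to be regular with probability at most
\[
\frac{b'+n_0+b+B}{R}+\frac b{b+B}+2\eta+2^{-b}+\frac1m\le4\eta.
\]
A regular state selects one node from each family, by a rule that does not depend on the chains, and it outputs the pair of points that they carry. Given the chains, let $f(\bx)$ be the probability that the state is regular, that neither of its nodes is repeated, and that it outputs $\bx$. Then $0\le f\le q_W$, and $\E f\le U_A$ by Lemma~\ref{lem:chains}(b).

The $Y$-node determines the level and the address of the block, and the $Z$-node determines the address of the header. By Eq.~(\ref{eq:bits}) and $R\ge TB$, a given $Y$-node and a given $Z$-node are therefore selected with probabilities at most
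\[
\frac1{R2^b}\le\frac4{\eta Td\ell}\qquad\hbox{and}\qquad\frac1{2^{b'}}\le\frac4{\eta d\ell},
\]
respectively. By Lemma~\ref{lem:chains}(c), the repeated nodes of each family cost an expected mass of at most $244\eta$. Hence $\E\sum_{\bx}f(\bx)\ge1-492\eta$.

Finally, at most one pair of unrepeated nodes carries a given $\bx$. Eqs.~(\ref{eq:param}) and (\ref{eq:bits}) then give
\[
f(\bx)\le\frac1{R2^{b+b'}}=\frac B{R4^{b'}}\le\frac{16B}{R\eta^2d^2\ell^2}\le\frac{C\Delta}{\eta^5R\,m\log m}.
\]
This proves Proposition~\ref{prop:module}.\qed

\subsection{From sets to arbitrary targets}

Fix $\delta\in(0,1/10)$. We show that, for $m$ large depending on $\delta$, any width $n\ge\delta^{-12}n_*$ allows $\KL(\pi\|p_\theta)\le C\delta\log(1/\delta)$. This implies Theorem~\ref{thm:upper}.

Number the points of $\{0,1\}^m$ by $r=1,\ldots,2^m$ so that $\pi(r)$ is non-increasing, and set $\pi(2^m+1)=0$. Note that $\pi(r)\le1/r$. With $A_k=\{1,\ldots,k\}$,
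\[
\pi=\sum_k\lambda_kU_{A_k},\qquad\lambda_k=k\,[\pi(k)-\pi(k+1)]\ge0,\qquad\sum_k\lambda_k=1.
\]
Let $\Delta_r=1+\log(2^m/r)$. Comparison with an integral gives $\sum_{r\le k}\log^a(k/r)\le a!\,k$ for integers $a\ge0$. Consequently
\begin{equation}
\label{eq:moments}
\frac1k\sum_{r\le k}\Delta_r^2\le9\Delta_k^2,\qquad\sum_r\Delta_r^{13}\le C2^m.
\end{equation}

Draw a random pair $(W,f)$ as follows. First draw $k$ with probability $\lambda_k$. If $\Delta_k\le2\log^2m$, apply Proposition~\ref{prop:module} to $A_k$ with $\eta=\delta^2/\Delta_k^2$, which satisfies Eq.~(\ref{eq:range}) for large $m$. Otherwise draw $\bx$ from $U_{A_k}$, set $W_{i,j}=2x_j-1$ for all $i,j$, and let $f$ be the point mass at $\bx$. Take $J=\lfloor(1-\delta)n/R\rfloor$ independent pairs, and let $\bar f$ be the average of their functions $f$. For large $m$ we have $JR\ge(1-2\delta)(n+1)$.

We first bound the bias of $\bar f$. The function $U_{A_k}-\E[f|k]$ lies between $0$ and $U_{A_k}$, and its total mass is at most $C\delta^2/\Delta_k^2$. The Cauchy-Schwarz inequality and Eq.~(\ref{eq:moments}) give
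\begin{equation}
\label{eq:bias}
\sum_r\Delta_r\,|\pi(r)-\E f(r)|\le\sum_k\lambda_k\,3\Delta_k\sqrt{C\delta^2/\Delta_k^2}\le C\delta.
\end{equation}

Next we bound the fluctuations. Almost surely $f(r)=0$ unless $k\ge r$, in which case $\Delta_k\le\Delta_r$. So $f(r)\le\phi_r$, where
\[
\phi_r=\frac{C\Delta_r^{11}}{\delta^{10}R\,m\log m}\quad\hbox{if }\Delta_r\le2\log^2m,\qquad\phi_r=1\quad\hbox{otherwise}.
\]
The second case concerns at most $C2^m/R^2$ points, each with $\Delta_r\le m$. Thus $\sum_r\Delta_r^2\phi_r\le C\delta^{-10}n_*/R$ by Eq.~(\ref{eq:moments}). The variance of $\bar f(r)$ is at most $\phi_r\pi(r)/J$, whence
\begin{equation}
\label{eq:var}
\E\sum_r\Delta_r\,|\bar f(r)-\E f(r)|\le\sum_r\Delta_r\sqrt{\frac{\phi_r\pi(r)}J}\le\sqrt{\frac{Cn_*}{\delta^{10}JR}}\le C\delta.
\end{equation}
By Eqs.~(\ref{eq:bias}) and (\ref{eq:var}), we can fix $J$ modules for which $\sum_r\Delta_r|\pi(r)-\bar f(r)|\le C\delta$.

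Set the biases and the first $n-JR$ features to zero. The level is at most $n-JR$ with probability at least $\delta$, and the visible layer is then uniform. Stack the modules on the last $JR$ features. Choose the factors so large that, whenever the module containing the level outputs $\bx$, the visible layer equals $\bx$ with probability at least $1-\delta$. Under the critical HFM each module contains the level with probability $R/(n+1)$, and its bits then form a random state in the sense of Section~\ref{sec:stack}. Therefore
\[
p_\theta\ge(1-3\delta)\,q,\qquad q:=\bar f+\delta U.
\]
For $u>v>0$ we have $u\log(u/v)\le(u-v)[1+\log(u/v)]$. Moreover $\pi(r)/q(r)\le2^m/(\delta r)$ and $\Delta_r\ge1$. Dropping the terms with $\pi(r)\le q(r)$, which are not positive, we obtain
\[
\KL(\pi\|p_\theta)\le\log\frac1{1-3\delta}+\sum_r|\pi(r)-\bar f(r)|\left(\Delta_r+\log\frac1\delta\right)\le C\delta\log\frac1\delta.
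\]
This proves Theorem~\ref{thm:upper}.\qed

\section{Discussion}

The two principles behind the HFM have separate roles in the construction. Maximal ignorance supplies the fair bits that serve as addresses. Maximal relevance, at the critical point, gives every feature the same probability of being the last active one, so that all features contribute.

\subsection{Two consequences}

\begin{description}
\item[Learning the hidden biases] Suppose that the hidden units are independent and that their means are learned, as in Ref.~\cite{Mont}. Rounding the means down to multiples of $\varepsilon/n$ changes the representation by at most $\varepsilon$ in total variation. For $n\le n_*$ this leaves at most $(1+n/\varepsilon)^n=\exp(o(2^m))$ possibilities, so Theorem~\ref{thm:lower} applies. At fixed error, such networks also need a width of order at least $n_*$. They cannot improve on the critical HFM by more than a constant factor.

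\item[The price of continuity] Ref.~\cite{XM} observes that the learned features vary smoothly with the data. At the optimal width this cannot hold over all targets, by the topological argument of DeVore, Howard and Micchelli~\cite{DHM}.\footnote{Yarotsky~\cite{Yarotsky} found a similar logarithmic advantage of discontinuous weights for deep networks that approximate Lipschitz functions.}
\end{description}

\begin{proposition}
Fix any representation on $n$ units. Let $\pi\mapsto\theta(\pi)$ be continuous on the set of all distributions on $\{0,1\}^m$, and suppose that $\TV(\pi,p_{\theta(\pi)})<1/2$ for all $\pi$. Then $(n+1)m\ge2^m-1$.
\end{proposition}

\begin{proof}
The functions $\varphi$ on $\{0,1\}^m$ with $\sum\varphi=0$ and $\sum|\varphi|=2$ form a sphere of dimension $2^m-2$. The positive and negative parts $\varphi_\pm$ are distributions at distance $1$ from each other. If $(n+1)m\le2^m-2$, the Borsuk-Ulam theorem gives a $\varphi$ with $\theta(\varphi_+)=\theta(\varphi_-)$. This contradicts the triangle inequality.
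\end{proof}

A continuous learning rule that serves all targets therefore needs a network wider than that of Theorem~\ref{thm:upper} by a factor of order at least $\log m$.

\subsection{Outlook}

Theorem~\ref{thm:upper} is an asymptotic existence result for the marginal likelihood. Its constants and its weights are very large, and it says nothing about what is found by the training algorithm of Ref.~\cite{XM}, which maximises a joint likelihood. The optimality is in the worst case, so other representations may be better on restricted classes of data. Theorem~\ref{thm:lower} does not cover RBMs, whose representation changes with the weights.

We have not determined the sharp dependence of the width on the error, nor the effect of a bound on the weights. We also do not know whether a continuous rule exists for the critical HFM at width $O(2^m/m)$.

\begin{thebibliography}{99}
\bibitem{XM} R.~Xie and M.~Marsili. A simple probabilistic neural network for machine understanding. arXiv:2210.13179.
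\bibitem{RG} C.~Orientale Caputo, E.~Seiffert, E.~Frausin and M.~Marsili. Absolute abstraction: a renormalisation group approach. arXiv:2407.01656.
\bibitem{MA} G.~Mont\'ufar and N.~Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. {\em Neural Computation}, 23:1306--1319, 2011.
\bibitem{MR} G.~Mont\'ufar and J.~Rauh. Hierarchical models as marginals of hierarchical models. arXiv:1508.03606.
\bibitem{MRA} G.~Mont\'ufar, J.~Rauh and N.~Ay. Expressive power and approximation errors of restricted Boltzmann machines. arXiv:1406.3140.
\bibitem{Smirnov} G.~Smirnov. Deep belief networks are exact. arXiv:2609.05572.
\bibitem{Mont} G.~Mont\'ufar. Universal approximation of Markov kernels by shallow stochastic feedforward networks. arXiv:1503.07211.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. {\em J. Combin. Theory A}, 69:217--232, 1995.
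\bibitem{Lupanov} O.~B.~Lupanov. A method of circuit synthesis. {\em Izv. VUZ Radiofizika}, 1:120--140, 1958.
\bibitem{KR} S.~Kopparty and B.~Rossman. The homomorphism domination exponent. {\em European J. Combin.}, 32:1097--1114, 2011.
\bibitem{Szegedy} B.~Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.
\bibitem{BH} J.~Bretagnolle and C.~Huber. Estimation des densit\'es: risque minimax. {\em Z. Wahrsch. Verw. Gebiete}, 47:119--137, 1979.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{Muroga} S.~Muroga. {\em Threshold Logic and its Applications}. Wiley, 1971.
\bibitem{DHM} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. {\em Manuscripta Math.}, 63:469--478, 1989.
\bibitem{Yarotsky} D.~Yarotsky. Quantified advantage of discontinuous weight selection in approximations with deep neural networks. arXiv:1705.01365.
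\end{thebibliography}

\appendix

\section{The entropy of chains}
\label{app:chains}

We prove Lemma~\ref{lem:chains}. Inside $\KL$, a random variable stands for its law. Let $\rho$ be the following law on chains. The initial point is uniform. Each coordinate, independently, never flips with probability $1/2$, and otherwise flips at a uniform step in $\{1,\ldots,\ell\}$. Under $\rho$, given the skeleton, the flip times are independent and each is uniform on the $L$ steps of its segment. Let $\bar\rho$ be the law of the skeleton.

\subsection{One pair of chains}

A distribution $\nu$ on $\{0,1\}^M$ defines a law $\nu^*$ on chains. Give the coordinates independent uniform labels in $\{1,\ldots,\ell\}$, and draw $\by_0$ from $\nu$. At step $t$, redraw the coordinates with label $t$ from their conditional law under $\nu$ given all the others. Each $\by_t$ has law $\nu$, even conditionally on the labels, and $U^*=\rho$.

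For fixed labels, the chain rule splits the divergence between the processes built from $\nu$ and from $U$ into $\ell+1$ terms. The first is $\KL(\nu\|U)$. Each of the others is the conditional divergence of one group of coordinates given the rest, which is at most $\KL(\nu\|U)$. Averaging over the labels and using convexity,
\[
\KL(\nu^*\|\rho)\le(\ell+1)\KL(\nu\|U).
\]
Now let $\by$ be accompanied by another variable $\omega$, and apply this construction to the conditional law of $\by$ given $\omega$. We obtain a chain $Y$ such that each $(\by_t,\omega)$ has the law of $(\by,\omega)$. By the chain rule, for any reference law $\mu$ of $\omega$,
\[
\KL\big((Y,\omega)\,\|\,\rho\otimes\mu\big)\le(\ell+1)\,\KL\big((\by,\omega)\,\|\,U\otimes\mu\big).
\]

Start from $(\by,\bz)$ with law $U_A$, whose divergence from the uniform law is $\Delta-1$. Extend $\by$ to a chain $Y$, with $\omega=\bz$. Then extend $\bz$ to a chain $Z$, with $\omega=Y$. Every $(\by_t,\bz_{t'})$ has law $U_A$ and, by Eq.~(\ref{eq:param}),
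\begin{equation}
\label{eq:pair}
\KL\big((Y,Z)\,\|\,\rho\otimes\rho\big)\le(\ell+1)^2\Delta\le\eta^2M.
\end{equation}

\subsection{Copies with a common skeleton}

Given $(Y,\bar Z)$, draw $Z^1,\ldots,Z^d$ independently from the conditional law of $Z$. Then, given $(\bar Y,Z^1,\ldots,Z^d)$, draw $Y^1,\ldots,Y^{Td}$ independently from the conditional law of $Y$. Each pair $(Y^c,Z^{c'})$ has the law of $(Y,Z)$. This proves (a) and (b).

For a random chain $X$ and a variable $\omega$ that determines its skeleton, put
\[
K(X|\omega)=\E\,\KL\big(\hbox{law of $X$ given $\omega$}\ \big\|\ \rho(\,\cdot\,|\bar X)\big).
\]
The left side of Eq.~(\ref{eq:pair}) equals $\KL((Y,\bar Z)\|\rho\otimes\bar\rho)+K(Z|Y,\bar Z)$. In particular $K(Z|Y,\bar Z)\le\eta^2M$. Let $\rho_d$ be the law of $d$ chains drawn independently from $\rho$ given a common skeleton of law $\bar\rho$. Then
\[
\KL\big((Y,Z^1,\ldots,Z^d)\,\|\,\rho\otimes\rho_d\big)=\KL\big((Y,\bar Z)\,\|\,\rho\otimes\bar\rho\big)+d\,K(Z|Y,\bar Z)\le d\eta^2M.
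\]
By the chain rule, the left side is at least $K(Y|\bar Y,Z^1,\ldots,Z^d)$.

The copies are conditionally independent. Adding the other chains of a family to the conditioning therefore does not change the conditional law of the remaining one. So for each chain $X$ of either family there is a variable $\omega$, which determines $\bar X$ and all other chains of that family, such that
\begin{equation}
\label{eq:two}
\KL(X\|\rho)\le\eta^2M,\qquad K(X|\omega)\le d\eta^2M.
\end{equation}

\subsection{Few nodes are repeated}

Fix such a chain $X=(X_0,\ldots,X_\ell)$. We use twice the variational inequality
\begin{equation}
\label{eq:gibbs}
\E_PF\le\KL(P\|Q)+\log\E_Qe^F.
\end{equation}

Call a step {\em short} if it flips fewer than $M/(4\ell)$ coordinates, and let $N_{\rm short}$ be the number of short steps. Under $\rho$, the number of flips in $k$ prescribed steps is binomial with mean $Mk/(2\ell)$. By the Chernoff bound, these steps are all short with probability at most $e^{-Mk/(16\ell)}$. Summing over the possible sets of short steps gives $\E_\rho\exp[MN_{\rm short}/(16\ell)]\le2^\ell$. Eq.~(\ref{eq:gibbs}) and the first bound in Eq.~(\ref{eq:two}) yield, for large $m$,
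\begin{equation}
\label{eq:short}
\E N_{\rm short}\le\frac{16\ell}M\left(\eta^2M+\ell\log2\right)\le17\eta^2\ell.
\end{equation}

Now condition on $\omega$, and let $\mathcal S$ be the set of points on the other chains of the family. We have $|\mathcal S|\le Rd(\ell+1)$, so $\log(1+|\mathcal S|)\le2\log^2m$. A {\em visit} is a time $t$ with $X_t\in\mathcal S$. The {\em pattern} of $X$ is the list of its visits together with the points visited. There are at most $(1+|\mathcal S|)^{\ell+1}$ patterns. Call the gap between two consecutive visits $t<t'$ {\em tight} if $t'-t\le\sqrt L$ and $X_t,X_{t'}$ differ in at least $M/(4\ell)$ coordinates. The number $N_{\rm tight}$ of tight gaps is a function of the pattern.

A pattern forces each coordinate that changes across a tight gap to flip within that gap. Under $\rho(\,\cdot\,|\bar X)$ this has probability at most $L^{-1/2}$, independently for different coordinates. Different gaps involve different coordinates, because a coordinate flips at most once. So a pattern has probability at most $\exp[-N_{\rm tight}M\log L/(8\ell)]$, and
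\[
\E_{\rho(\cdot|\bar X)}\exp\left[\frac{M\log L}{8\ell}N_{\rm tight}\right]\le(1+|\mathcal S|)^{\ell+1}.
\]
Apply Eq.~(\ref{eq:gibbs}) for each $\omega$ and average. The second bound in Eq.~(\ref{eq:two}), together with $d\le\log L$, gives for large $m$
\begin{equation}
\label{eq:tight}
\E N_{\rm tight}\le\frac{8\ell}{M\log L}\left(d\eta^2M+2(\ell+1)\log^2m\right)\le9\eta^2\ell.
\end{equation}

Every visit except the last begins a gap. At most $\ell/\sqrt L$ gaps are longer than $\sqrt L$. Any other gap is either tight or begins with a short step. Also, a point that occurs twice on $X$ itself is adjacent to a step with no flips, which is short. The number of repeated nodes on $X$ is therefore at most
\[
1+\frac\ell{\sqrt L}+N_{\rm tight}+3N_{\rm short}.
\]
For large $m$ the first two terms add up to at most $\eta^2\ell$. Eqs.~(\ref{eq:short}) and (\ref{eq:tight}) now prove (c).\qed

\section{The addressing scheme}
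\label{app:read}

We prove Lemma~\ref{lem:read}. For $v\in\{0,1\}^d$, let $\hat v$ be the unit vector with entries $(2v_i-1)/\sqrt d$. Choose $\alpha$ uniformly in $\{1,\ldots,N\}^d$, and divide $\{0,1\}^d$ into classes according to $\alpha\cdot v$ modulo $N$. Two distinct vectors fall in the same class with probability $1/N$, because their difference has an entry $\pm1$.

Consider the Gram matrix of the vectors $\hat v$ in one class. Each zero eigenvalue contributes $1$ to its squared Frobenius distance from the identity. Its nullity is therefore at most $\sum_{v\ne v'}(\hat v\cdot\hat v')^2$, where the sum runs over the class. The expected total nullity of all classes is at most
\[
\frac1N\sum_{v,v'\in\{0,1\}^d}(\hat v\cdot\hat v')^2=\frac{4^d}{Nd}\le\eta2^d.
\]
Fix an $\alpha$ whose total nullity obeys this bound. In each class keep a maximal subset on which the $\hat v$ are linearly independent. The set $\Gamma$ of kept vectors has at least $(1-\eta)2^d$ elements. Each class keeps at most $d$ vectors, and we give these distinct labels $c(v)\in\{1,\ldots,d\}$.

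Given $\bs\in\{0,1\}^b$, read the complemented bits $1-s_i$ as a triple $(v,u,t)$. Here $v\in\{0,1\}^d$, while $0\le u<G'$ and $0\le t<L$ are integers written in binary. The address is valid if $v\in\Gamma$. Define
\[
\beta(\bs)=\alpha\cdot v+Nu,\qquad\tau(\bs)=L\beta(\bs)+t,\qquad c(\bs)=c(v).
\]
Since $G'\ge d$, we have $0\le\beta(\bs)<2NG'$, so $\tau(\bs)$ lies in the required range. The map is injective on valid addresses: $\tau$ determines $t$ and $\beta$, the residue of $\beta$ and the label $c$ determine $v$, and then $\beta$ determines $u$.

Let $\tau_1,\ldots,\tau_d$ lie in segment $\beta_0$. By linear independence, there is an affine function $\psi$ on $\mathbb{R}^d$ such that
\[
\psi(v)=\tau_{c(v)}-L\beta_0-\tfrac12\qquad\hbox{for all $v\in\Gamma$ with $\alpha\cdot v\equiv\beta_0$ modulo $N$}.
\]
For large $\Lambda$, consider the affine function of $\bs$
\[
F(\bs)=\Lambda\,[\beta_0-\beta(\bs)]+\psi(v)-t.
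\]
It is strictly decreasing in every bit of $v$, $u$ and $t$, because all $\alpha_i\ge1$. Hence $F(\bs)=\sum_i\gamma_is_i-\kappa$ with all $\gamma_i>0$.

Take a valid address. If $\beta(\bs)<\beta_0$, then $F>0$ and $\tau(\bs)<L\beta_0<\tau_{c(\bs)}$. If $\beta(\bs)>\beta_0$, then $F<0$ and $\tau(\bs)\ge L(\beta_0+1)\ge\tau_{c(\bs)}$. If $\beta(\bs)=\beta_0$, then $F=\tau_{c(\bs)}-\tau(\bs)-\frac12$. Eq.~(\ref{eq:read}) holds in each case.\qed

\end{document}
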